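# Network games with dynamic players: A separation principle for Nash equilibrium seeking from gradient measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies network games in which each player is a dynamical system, its decision is its output, and its only measurement is its own partial gradient. The players may be unstable and non-minimum phase, and they exchange no messages. For players in output feedback form with a right-invertible linear part, we prove a separation principle. Any Lipschitz gradient-driven local learning rule that takes single integrators exponentially to a Nash equilibrium can be combined with any exponentially stabilizing single-agent regulators. The combination reaches the equilibrium exponentially on every graph. The result is global under global Lipschitz and stability hypotheses, and otherwise semiglobal for bounded disturbances and steady states. No common clock is needed if the dynamics of every player are affine in its output; for other players one is used. In the global case, a deterministic local switching law removes the only shared tuning parameter and retains asymptotic convergence. For linear players with small uncertainties, the classical single-agent regulation conditions are therefore necessary and sufficient for one locally designed strategy per player to work in all Lipschitz strongly monotone games.

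## 1. Introduction

In power networks and teams of mobile sensors, the players of a game are physical systems. Each one chooses an input, while the costs depend on outputs. A strategy must then stabilize the players as well as bring their outputs to a Nash equilibrium (NE). This is particularly difficult when the only signal available to a player is its partial gradient, such as a marginal price or a sum of relative positions. That signal mixes the output of the player with those of its neighbors, so the player cannot stabilize itself before it starts to play.

Guo and De Persis (2019) pose this problem for uncertain linear players with quadratic costs. On an acyclic digraph they show that it splits into single-agent output regulation problems. On graphs with cycles, their players also exchange observer outputs, and the gains have to stabilize matrices that involve the whole network. General costs and nonlinear dynamics are left as future work. Their acyclic result suggests a broader question: can the game and the dynamics be treated separately on every graph?

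Other designs rely on more information or on special dynamics. Romano and Pavel (2020) and Tang and Yi (2021) consider integrator-type players that measure their own variables. Belgioioso et al. (2021) start from a stable plant, and Wang et al. (2026) treat unknown linear players that communicate. Wen et al. (2026) avoid messages for fully actuated players that measure their states and the outputs of their peers. The decentralized servomechanism theory of Davison (1976) applies to quadratic games, but it needs a model of the whole network. In the related problem of synchronization from relative outputs, the protocols without exchange of controller states in Grip et al. (2015) and Stoorvogel et al. (2026) assume minimum-phase agents.

Several known ideas enter our construction. Periodic feedback can overcome fixed modes, gain margin limits and unstable zeros (Anderson and Moore, 1981; Khargonekar et al., 1985; Kabamba, 1987; Lee et al., 1987). Dither signals are used for NE seeking by Frihauf et al. (2012). Median filters remove short spikes (Gallagher and Wise, 1981), and fast estimators lead to separation principles (Atassi and Khalil, 1999). Our switching law adapts an idea of Mårtensson (1985). The main new ingredient is a dither with *mean zero and median one*. The plant responds to the mean, while a median filter reads the gradient at a displaced output profile. In this way the game supplies each player with an estimate of its own offset from the NE.

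The paper makes three contributions. First, for right-invertible players in output feedback form, exponentially convergent learning rules and regulators can be designed independently and then joined, with an arbitrarily small loss of convergence rate (Theorem 1). This holds globally or semiglobally, according to the hypotheses, and a common clock is used only when some player is not affine in its output. Second, under the global hypotheses, the players can find a sufficient gain without communicating (Theorem 2). Third, for linear players with small uncertainties, we give necessary and sufficient conditions for solving all Lipschitz strongly monotone games (Theorem 3). No player needs to know its cost, the graph or the other models. The strategies use large and fast input pulses, so the results concern unconstrained inputs.

Section 2 formulates the problem and collects three lemmas. Section 3 presents the strategies and the proofs. Section 4 works out an example, and Section 5 concludes.

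*Notations.* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{col}$ stacks vectors. Dropping the player index denotes the stacked vector. For a polynomial matrix $X(\lambda)$, the operator $X(\partial)$ is obtained by substituting $d/dt$ for $\lambda$.

## 2. Game formulation and preliminaries

### 2.1. Game formulation

Consider players $i\in\mathcal I=\{1,\dots,N\}$ with dynamics

$$
\begin{aligned}
\dot z_i&=f_i(z_i,y_i,w_i),\\
\dot x_i&=A_ix_i+B_iu_i+g_i(z_i,y_i,w_i),\qquad y_i=C_ix_i .
\end{aligned}\tag{1}
$$

Here $u_i$ is the input, $y_i$ is the decision, and $w_i$ is an unmeasured $C^1$ disturbance. The maps $f_i,g_i$ are locally Lipschitz, and $z_i$ may be absent. This is the output feedback form familiar from nonlinear regulation (Serrani and Isidori, 2000), without any assumption on the zero dynamics. A player is *output-affine* if $f_i$ and $g_i$ are affine in $y_i$. Every linear player is output-affine.

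**Assumption 2.1.** For each $i$, the rational matrix $C_i(\lambda I-A_i)^{-1}B_i$ has full row rank.

Player $i$ has a cost $J_i(y_i,y_{\mathcal N_i})$ that is convex and differentiable in $y_i$. The neighbor sets $\mathcal N_i$ define an arbitrary digraph, and $N_{\max}$ is their largest cardinality. Player $i$ measures only

$$e_i=F_i(y):=\nabla_iJ_i(y_i,y_{\mathcal N_i}).$$

The pseudo-gradient $F$ is assumed locally Lipschitz. By convexity, its zeros are the Nash equilibria.

**Definition 1** (Exponential stability). A solution $\xi^*$ of a differential equation is *exponentially stable with rate* $\alpha_0>0$ if there is a nondecreasing function $M\ge1$ such that every solution $\xi$ satisfies

$$
|\xi(t)-\xi^*(t)|\le M(R)\,R\,e^{-\alpha_0(t-t_0)},\qquad R=|\xi(t_0)-\xi^*(t_0)|,\tag{2}
$$

for all $t\ge t_0\ge0$.

The next assumption concerns the game alone.

**Assumption 2.2.** There are an NE $y^*$ and globally Lipschitz maps $a_i,b_i$, vanishing at the origin, such that $(y^*,0)$ is exponentially stable for the learning rule

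$$
\dot y_i=b_i(\zeta_i,F_i(y)),\qquad \dot\zeta_i=a_i(\zeta_i,F_i(y)),\qquad i\in\mathcal I.\tag{3}
$$

**Remark 2.1** (*Monotone games*). Suppose that $F$ is strongly monotone, that is, $(y-y')^{\mathsf T}(F(y)-F(y'))\ge\mu|y-y'|^2$ for some $\mu>0$. Then gradient play, with $b_i=-F_i(y)$ and no state $\zeta_i$, satisfies Assumption 2.2 with $M=1$. This rule is the same for all such games.

The last assumption concerns each player alone.

**Assumption 2.3.** Player $i$ has a locally Lipschitz regulator

$$
\dot\eta_i=\phi_i(\eta_i,\varepsilon_i),\qquad u_i=\kappa_i(\eta_i,\varepsilon_i)\tag{4}
$$

with the following property. For every constant $r_i$, the loop (1), (4) with $\varepsilon_i=y_i-r_i$ has an exponentially stable solution along which $y_i\equiv r_i$.

We write $\xi_i^*=\operatorname{col}(z_i^*,x_i^*,\eta_i^*)$ for this solution when $r_i=y_i^*$, and $\alpha_0$ for a rate common to all players. Some ability of this kind is indispensable, because the costs $J_i=\frac12|y_i-r_i|^2$ give $e_i=y_i-r_i$.

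We distinguish two cases.

- In the *global case*, $F,f_i,g_i,\phi_i,\kappa_i$ are globally Lipschitz, and the functions $M$ in Assumptions 2.2 and 2.3 are constant.
- In the *bounded case*, the signals $w_i,\dot w_i,\xi_i^*$ are bounded.

**Problem 1.** Find causal strategies $e_i\mapsto u_i$ such that the state of each player approaches its steady state $(z_i^*,x_i^*)$ and $y(t)\to y^*$.

### 2.2. Preliminaries

The first lemma lets a player add a chosen signal to its output without knowing its state.

**Lemma 1.** Under Assumption 2.1, there are real polynomial matrices $X_i,U_i$ and a constant matrix $G_i$ such that

$$
\lambda X_i(\lambda)=A_iX_i(\lambda)+B_iU_i(\lambda)-G_i,\qquad C_iX_i(\lambda)=I.\tag{5}
$$

*Proof.* Let $\widetilde U$ be a real rational right inverse of the transfer matrix, and put $\widetilde X=(\lambda I-A_i)^{-1}B_i\widetilde U$. Then $\lambda\widetilde X=A_i\widetilde X+B_i\widetilde U$ and $C_i\widetilde X=I$. Expand at infinity. Let $X_i,U_i$ be the polynomial parts of $\widetilde X,\widetilde U$, and let $G_i$ be the coefficient of $\lambda^{-1}$ in $\widetilde X$. The polynomial parts of the two identities are (5). ∎

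Given a smooth signal $s_i$, set $u_i=\bar u_i+U_i(\partial)s_i$, $\bar x_i=x_i-X_i(\partial)s_i$ and $\bar y_i=C_i\bar x_i$. By (5), we have $y_i=\bar y_i+s_i$ and

$$
\begin{aligned}
\dot z_i&=f_i(z_i,\bar y_i+s_i,w_i),\\
\dot{\bar x}_i&=A_i\bar x_i+B_i\bar u_i+G_is_i+g_i(z_i,\bar y_i+s_i,w_i).
\end{aligned}\tag{6}
$$

No derivative of $s_i$ appears in (6).

The *median* of a scalar measurable function $e$ on an interval is the least number $m$ for which $\{e\le m\}$ covers at least half of the interval. Medians of vector functions are taken by components.

**Lemma 2.** Let $m$ be the median of $e$ on an interval of length $H$, and let $I'$ be a subset of measure at least $3H/4$. For every constant vector $e_0$,

$$|m-e_0|^2\le\frac4H\int_{I'}|e(\tau)-e_0|^2\,d\tau .$$

*Proof.* Consider one component, and suppose $m\ge e_0$. The set $\{e\ge m\}$ has measure at least $H/2$, so it meets $I'$ in measure at least $H/4$. On that intersection $|e-e_0|\ge|m-e_0|$. If $m<e_0$, use $\{e\le m\}$ instead. Now sum over the components. ∎

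The third lemma is a standard perturbation estimate, proved in the appendix.

**Lemma 3.** Let $\Psi(t,\chi)$ be continuous, and Lipschitz in $\chi$ on bounded sets uniformly in $t$. Suppose that $0$ is an exponentially stable solution of $\dot\chi=\Psi(t,\chi)$ with rate $\alpha_0$. For $0<\alpha_1<\alpha_0$ and $R>0$ there is $c$ such that solutions of $\dot\chi=\Psi(t,\chi)+p(t)$ satisfy

$$|\chi(t)|\le M(|\chi(0)|)\,|\chi(0)|\,e^{-\alpha_1t}+c\int_0^te^{-\alpha_1(t-\tau)}|p(\tau)|\,d\tau$$

as long as $|\chi|\le R$. If $M$ is constant and $\Psi$ is globally Lipschitz in $\chi$, then $c$ is independent of $R$.

## 3. Distributed game strategies

### 3.1. Strategy with a fixed gain

Fix an integer $\ell\ge2$ and put $h=\ell^{-4}$. Player $i$ divides time into cycles $[t_{ij},t_{ij}+h_{ij})$, $j\in\mathbb Z$. It uses a smooth pulse $\pi_\ell:[0,1]\to\mathbb R$ that vanishes near both end points and equals $1$ on an interval $K$. We call $t_{ij}+h_{ij}K$ the *plateau* of cycle $j$. The network operates in one of two modes.

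- **Asynchronous mode**, available when all players are output-affine. Each player chooses its cycles freely, subject to $h/2\le h_{ij}\le h$. The pulse rises monotonically to $1$ and stays there on $K=[\frac1{2\ell},1-\frac1{2\ell}]$. It ends with a negative spike such that $\int_0^1\pi_\ell=0$ and $|\pi_\ell|\le4\ell$. The *window* of a cycle is the whole cycle.
- **Synchronous mode**, available for all players (1) when they share a clock. Here $t_{ij}=jh$. The pulse takes values in $[0,1]$ and vanishes outside $(1-\frac1\ell,1)$, and $K$ is the middle third of that interval. The *window* of a cycle is its plateau.

During cycle $j$, let $m_i$ be the median of $e_i$ over the window of cycle $j-1$. The strategy is

$$
\begin{aligned}
\dot\zeta_i&=\ell^2a_i(\zeta_i,m_i), & \dot\varepsilon_i&=-\ell^2b_i(\zeta_i,m_i),\\
s_i(t)&=-\varepsilon_i(t_{ij})\,\pi_\ell\Big(\frac{t-t_{ij}}{h_{ij}}\Big), & v_i&=U_i(\partial)s_i,\\
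\dot\eta_i&=\phi_i(\eta_i,\varepsilon_i), & u_i&=\kappa_i(\eta_i,\varepsilon_i)+v_i .
\end{aligned}\tag{7}
$$

We call the median filter and the first two lines the *interface*. To *start* the interface at time $\theta$ means to set $\zeta_i=\varepsilon_i=0$ up to $\theta$ and to replace earlier values of $e_i$ by zero. In this subsection it is started at time $0$.

Only the known pulse is differentiated in (7). On each cycle, $m_i$ and $s_i$ are determined by the past. The closed loop is therefore an ordinary differential equation between consecutive cycle boundaries.

**Remark 3.1** (*Role of the pulses*). When all players are on their plateaus, the output is $\bar y-\varepsilon$. The medians thus approximate $F(\bar y-\varepsilon)$, and the first line of (7) runs the learning rule on $\bar y-\varepsilon$. This drives $\varepsilon_i$ toward $\bar y_i-y_i^*$, which is the signal that regulator (4) needs. The pulses barely affect (6), because they have zero mean in one mode and short duration in the other.

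**Theorem 1** (Separation principle). Let Assumptions 2.1 to 2.3 hold, let the players use (7) in an available mode, and let $0<\alpha<\alpha_0$. Denote by $\Xi(t)$ the stacked error with blocks $\operatorname{col}(z_i,x_i,\eta_i)-\xi_i^*$.

(i) In the global case there is $\ell^*$ such that, for each $\ell\ge\ell^*$, all solutions satisfy

$$
|\Xi(t)|+|\zeta(t)|+|\varepsilon(t)|+|y(t)-y^*|\le c_\ell\,e^{-\alpha t}|\Xi(0)|\tag{8}
$$

with a constant $c_\ell$. The number $\ell^*$ depends only on $\alpha$, the Lipschitz and stability constants, bounds on $A_i,B_i,C_i,G_i$ and, in the asynchronous mode, $N_{\max}$.

(ii) In the bounded case, for every $R_0>0$ there is $\ell^*$ such that (8) holds for $\ell\ge\ell^*$ and $|\Xi(0)|\le R_0$. If (2) is assumed only for small $R$, the same is true for sufficiently small $R_0$.

*Proof.* We begin with the global case. Put $\xi_i=\operatorname{col}(z_i,\bar x_i,\eta_i)$ and $\bar y=\bar C\xi$. Stack (6) with $\bar u_i=\kappa_i(\eta_i,\varepsilon_i)$ and the equations for $\eta_i$, and call the resulting vector field $\Phi$. For later use we allow $\alpha=0$, and we add locally square-integrable disturbances $d$ and $\beta$:

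$$
\dot\xi=\Phi(t,\xi,\varepsilon,s)+d,\qquad\text{the interfaces receive }F(\bar y+s)+\beta .\tag{9}
$$

Define

$$\chi=\xi-\xi^*,\qquad n=\bar y-y^*-\varepsilon,\qquad \nu=\operatorname{col}(n,\zeta),\qquad \delta=m-F(y^*+n).$$

Let $\hat\varepsilon_i(t)=\varepsilon_i(t_{ij})$ on cycle $j$. No pulse is applied on the cycle containing $0$, so $\chi(0)=\Xi(0)$.

Fix $T<\infty$, write $\|\varphi\|^2=\int_0^Te^{2\alpha t}|\varphi(t)|^2dt$, and set

$$Z=|\chi(0)|+\|\chi\|+\|\nu\|+\|\delta\|,\qquad D=\|d\|+\|\beta\|.$$

Constants $c$ are independent of $\ell$, $T$, the cycles, the initial state, $d$ and $\beta$. Constants $c_\ell$ may depend on $\ell$.

Since $\varepsilon=\bar C\chi-n$, we have

$$
\dot\chi=\Psi(t,\chi)+p_1+p_2+d,\qquad |p_1|\le c|n|,\quad |p_2|\le c|s|,\tag{10}
$$

where

$$
\begin{aligned}
\Psi(t,\chi)&=\Phi(t,\xi^*+\chi,\bar C\chi,0)-\dot\xi^*,\\
p_1&=\Phi(t,\xi,\varepsilon,0)-\Phi(t,\xi,\bar C\chi,0),\\
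p_2&=\Phi(t,\xi,\varepsilon,s)-\Phi(t,\xi,\varepsilon,0).
\end{aligned}
$$

The equation $\dot\chi=\Psi(t,\chi)$ consists of the decoupled loops of Assumption 2.3.

*Step 1: rough bounds.* By (7), $|\dot\varepsilon|\le c\ell^2(|\nu|+|\delta|)$. Also, $|\varepsilon(t)-\hat\varepsilon(t)|^2\le h\int_{t-h}^t|\dot\varepsilon|^2$. Hence $\|\dot\varepsilon\|\le c\ell^2Z$ and $\|\hat\varepsilon\|\le cZ$.

For every $\tau\in[0,1]$, the integral $\int_0^\tau\pi_\ell^2$ is at most $12\ell\tau$ in the asynchronous mode and at most $\tau/\ell$ in the synchronous mode. Summing over cycles, including a final incomplete one, gives

$$
\|s\|\le c\ell^{1/2}Z\ \ \text{(asynchronous)},\qquad \|s\|\le c\ell^{-1/2}Z\ \ \text{(synchronous)}.\tag{11}
$$

As $\dot{\bar y}=\bar C\dot\chi$, equation (10) yields $\|\dot{\bar y}\|\le c\ell^{1/2}Z+cD$ in both modes.

*Step 2: the medians.* Take a window of player $i$. Let $I'$ be the part on which player $i$ and all its neighbors are on their plateaus. In the synchronous mode, $I'$ is the whole window.

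In the asynchronous mode, the window has length between $h/2$ and $h$. It overlaps at most three cycles of any player, and each cycle spends at most $h/\ell$ off its plateau. Thus $I'$ covers at least three quarters of the window once $\ell\ge24(N_{\max}+1)$.

On $I'$, interface $i$ receives $F_i(\bar y-\hat\varepsilon)+\beta_i$. This remains true at negative times if we put $\bar y=y(0)$ and $\beta=-F(y(0))$ there. The window that determines $m_i(t)$ lies in $[t-2h,t]$ and has length at least $h/(3\ell)$. Apply Lemma 2 with $e_0=F_i(\bar y(t)-\varepsilon(t))$, enlarge the domain of integration, and sum over $i$:

$$|\delta(t)|^2\le\frac{12\ell}{h}\int_{t-2h}^t\big|F(\bar y(\tau)-\hat\varepsilon(\tau))-F(\bar y(t)-\varepsilon(t))+\beta(\tau)\big|^2d\tau .$$

By the Cauchy–Schwarz inequality in each component, the squared distance between the two arguments of $F$ is at most $6h\int_{t-3h}^t(|\dot{\bar y}|^2+|\dot\varepsilon|^2)$. Integrating in $t$ and using Step 1, we obtain

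$$
\|\delta\|\le c\ell^{1/2}\big(h\|\dot{\bar y}\|+h\|\dot\varepsilon\|+h^{1/2}|\chi(0)|+\|\beta\|\big)\le c\ell^{-3/2}Z+c_\ell D.\tag{12}
$$

*Step 3: the learning rule.* We have $\dot n=\ell^2b(\zeta,m)+\dot{\bar y}$ and $\dot\zeta=\ell^2a(\zeta,m)$, with $m=F(y^*+n)+\delta$. This is a perturbation of (3), accelerated by the factor $\ell^2$. After rescaling time, Lemma 3 provides $\gamma>0$ such that

$$|\nu(t)|\le M|\nu(0)|e^{-\gamma\ell^2t}+c\int_0^te^{-\gamma\ell^2(t-\tau)}\big(\ell^2|\delta|+|\dot{\bar y}|\big)d\tau .$$

Let $\gamma\ell^2\ge2\alpha$, and note that $|\nu(0)|\le|\bar C||\chi(0)|$. Young's convolution inequality and the Cauchy–Schwarz inequality give, for $t\le T$,

$$
\begin{aligned}
\|\nu\|&\le c\big(\ell^{-1}|\nu(0)|+\|\delta\|+\ell^{-2}\|\dot{\bar y}\|\big)\le c\ell^{-1}Z+c_\ell D,\\
e^{\alpha t}|\nu(t)|&\le M|\nu(0)|+c\big(\ell\|\delta\|+\ell^{-1}\|\dot{\bar y}\|\big)\le M|\nu(0)|+c\ell^{-1/2}Z+c_\ell D.
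\end{aligned}\tag{13}
$$

*Step 4: the regulators.* In the synchronous mode put $\tilde\chi=\chi$.

In the asynchronous mode the players are output-affine, so $p_2=\Gamma(z,w)s$ for a block diagonal matrix $\Gamma$. In the global case $\Gamma$ is constant, since otherwise $\Gamma(z,w)s$ would not be Lipschitz in $(z,w)$ uniformly in $s$. Let $\sigma(t)=\int_0^ts$. Each pulse has zero mean and $\int_0^1|\pi_\ell|\le3$, so $|\sigma|\le3h|\hat\varepsilon|$. Put $\tilde\chi=\chi-\Gamma\sigma$. This replaces $p_2$ in (10) by $\Psi(t,\chi)-\Psi(t,\tilde\chi)$, whose norm is at most $ch|\hat\varepsilon|$.

Using (11) and (13), we conclude that in both modes

$$\dot{\tilde\chi}=\Psi(t,\tilde\chi)+p,\qquad \|p\|\le c\ell^{-1/2}Z+c_\ell D,\qquad |\chi-\tilde\chi|\le ch|\hat\varepsilon| .$$

Lemma 3 with $\alpha<\alpha_1<\alpha_0$ now gives

$$
\begin{aligned}
\|\chi\|&\le c|\chi(0)|+c\ell^{-1/2}Z+c_\ell D,\\
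e^{\alpha t}|\tilde\chi(t)|&\le M|\chi(0)|+c\ell^{-1/2}Z+c_\ell D .
\end{aligned}\tag{14}
$$

*Step 5: closing the loop.* Adding (12) and the first lines of (13) and (14) gives $Z\le c|\chi(0)|+c\ell^{-1/2}Z+c_\ell D$. Since $Z$ is finite, for all sufficiently large $\ell$ we have

$$
Z\le c|\chi(0)|+c_\ell D.\tag{15}
$$

Let $D=0$. The second lines of (13) and (14) bound $|\nu(t)|$ and $|\tilde\chi(t)|$ by $ce^{-\alpha t}|\chi(0)|$. Moreover, $|\varepsilon|\le c(|\tilde\chi|+|\nu|)+ch|\hat\varepsilon|$. By Step 1,

$$e^{\alpha t}|\varepsilon(t)-\hat\varepsilon(t)|\le ch^{1/2}\|\dot\varepsilon\|\le cZ.$$

For large $\ell$, the same exponential bound therefore holds for $\varepsilon$, $\hat\varepsilon$ and $\chi$. Finally, $|s|+|x-\bar x|+|v|\le c_\ell|\hat\varepsilon|$. Since $T$ is arbitrary, (i) follows.

*Step 6: the bounded case.* Let $d=\beta=0$, and use one function $M$ for both stability assumptions. Put $R_1=\max\{1,|\bar C|\}R_0$ and $R=2M(R_1)R_1$. Consider any interval $[0,T]$ on which $|\chi|,|\tilde\chi|,|\nu|\le R$. There $\xi,\varepsilon,\hat\varepsilon$ have bounds independent of $\ell$.

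The estimates above evaluate $F$ only at $\bar y-\varepsilon$ and $\bar y-\hat\varepsilon$. In the synchronous mode $|s|\le|\hat\varepsilon|$, and in the asynchronous mode $s$ enters only through $\Gamma s$. Local Lipschitz constants therefore suffice.

The only new term is $-\dot\Gamma\sigma$ in Step 4. The matrix $\Gamma$ is locally Lipschitz and $|\dot z|+|\dot w|\le c(1+|s|)\le c\ell$. The new term is thus at most $c\ell h|\hat\varepsilon|$, and the bound on $\|p\|$ is unchanged.

Consequently (13) to (15) hold, and they give $|\chi|,|\tilde\chi|,|\nu|\le R/2+c\ell^{-1/2}$ on $[0,T]$. For large $\ell$ the value $R$ is never reached. The solution then exists for all time, and (8) follows as in Step 5. Since $R\to0$ as $R_0\to0$, the last assertion follows too. ∎

**Corollary 1.** Let $F(y)=\bar Ry+\bar Q$ with $\bar R$ nonsingular. Then Assumption 2.2 holds with a linear rule, which may depend on $\bar R$, and with constant $M$. Hence Theorem 1 covers every quadratic game with a unique NE, monotone or not.

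*Proof.* Wang and Davison (1973) show that a linear system can be stabilized by decentralized linear dynamic compensators if no eigenvalue in the closed right half-plane persists under all decentralized static output feedbacks. Apply this to $\dot y=u$ with outputs $\bar R(y-y^*)$. The feedback gains $0$ and $I$ give the matrices $0$ and $\bar R$, which have no common eigenvalue. ∎

Toonsi and Shamma (2025) use decentralized stabilization in the same way to obtain learning rules for finite games.

**Remark 3.2** (*Linear time-invariant strategies*). Consider one player with transfer function $(\lambda-2)/(\lambda^2-1)$ and gradient $\mu(y-y^*)$. The optimal gain margin of this plant under linear time-invariant feedback is $4$ (Khargonekar and Tannenbaum, 1985). No such controller therefore works for all $\mu\in[1,5]$. By Theorem 1(i), one strategy (7) works for all $\mu$ in any given compact subset of $(0,\infty)$.

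### 3.2. Strategy without tuning

The threshold $\ell^*$ depends on the game and on the other players. We now let each player search for a sufficient gain on its own.

Fix the sequence $(\ell_k)_{k\ge1}=(2,\;2,3,\;2,3,4,\;\dots)$, in which every integer from $2$ on occurs infinitely often. Player $i$ computes

$$
E_i(t)=1+\int_0^t\big(|e_i|^2+|\varepsilon_i|^2+|\zeta_i|^2+|v_i|^2\big)d\tau\tag{16}
$$

and is in *stage* $k$ while $k!\le E_i(t)<(k+1)!$. On entering stage $k$, it abandons its current pulse and starts a new interface with $\ell=\ell_k$. The regulator state $\eta_i$ is kept. Different players may be in different stages.

**Theorem 2** (Distributed strategy without tuning). Let Assumptions 2.1 to 2.3 hold in the global case, and let the players use (7), (16) in an available mode. For every initial state, the solution exists on $[0,\infty)$ and every player changes stage finitely many times. Moreover, $\Xi,\zeta,\varepsilon,v\to0$ and $y\to y^*$.

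*Proof.* Choose an integer $\ell^*$ for which (15) holds with $\alpha=0$, and choose $k$ with $\ell_k=\ell^*$. Until some $E_i$ reaches $(k+1)!$, there are finitely many stage changes, and the global Lipschitz conditions exclude finite escape. Let $T<\infty$ be no later than that moment. Let $\theta_i$ be the time at which player $i$ enters stage $k$, with $\theta_i=T$ if it has not done so by time $T$.

We show that the motion on $[0,T]$ is a solution of (9) in which *all* players use the gain $\ell^*$ from time $0$. Extend the cycles of stage $k$ backward in time, choosing any admissible cycles for players that have not reached this stage. Put

$$\beta_i=-e_i\ \text{ on }[0,\theta_i),\qquad \beta_i=0\ \text{ afterwards}.$$

Interface $i$ of (9) then receives zero and stays at rest before $\theta_i$. Afterwards it coincides with the actual interface.

Before $\theta_i$, we collect the effect of the actual signals $\varepsilon_i$ and $v_i$ on the plant and the regulator into $d_i$. Thus $|d_i|\le c(|\varepsilon_i|+|v_i|)$ before $\theta_i$, and $d_i=0$ afterwards. Since $E_i(\theta_i)\le k!$, we get $D^2\le cNk!$.

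On $[\theta_i,T]$, the integral in (16) is at most $c_{\ell^*}Z^2$ by Step 1. Therefore (15) gives

$$E_i(T)\le k!+c_{\ell^*}\big(|\Xi(0)|^2+Nk!\big)\le C\,k!,$$

where $C$ is independent of $k$ and $T$. Choose $k$ so that also $k+1>C$. Then no $E_i$ ever reaches $(k+1)!$. The solution is global, the stage changes stop, and $e,\varepsilon,\zeta,v\in L^2[0,\infty)$.

To prove convergence, represent the motion by (9) once more, now with $\beta=-e$ for all time. All interfaces of (9) are then at rest, so $\chi=\Xi$. Since $d,\beta\in L^2$, inequality (15) gives $\Xi\in L^2$, and (10) gives $\dot\Xi\in L^2$. Hence $\Xi\to0$ and $y\to y^*$.

In its last stage, player $i$ has $m_i\in L^2$ by Lemma 2 with $e_0=0$. Thus $\dot\zeta_i,\dot\varepsilon_i\in L^2$, so $\zeta_i,\varepsilon_i\to0$. It follows that $v_i\to0$. ∎

### 3.3. Uncertain linear players

We return to the players of Guo and De Persis (2019):

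$$
\dot x_i=(A_i+\Delta A_i)x_i+(B_i+\Delta B_i)u_i+(P_i+\Delta P_i)w_i,\qquad y_i=(C_i+\Delta C_i)x_i.\tag{17}
$$

Here $\dot w_i=S_iw_i$, and the spectrum of $S_i$ lies in the closed right half-plane. Let $|\Delta|$ be the largest norm of the perturbations, and put $\bar w_i=\operatorname{col}(w_i,1)$.

**Theorem 3** (Solvability for linear players). The following statements are equivalent.

(a) For each $i$, the pair $(A_i,B_i)$ is stabilizable, the pair $(A_i,C_i)$ is detectable, and

$$
\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&0\end{bmatrix}\ \text{has full row rank for all }\lambda\in\operatorname{spec}(S_i)\cup\{0\}.\tag{18}
$$

(b) There are deterministic causal strategies $e_i\mapsto u_i$ with the following property. For every game with globally Lipschitz and strongly monotone $F$, there is $\Delta_0>0$ such that, whenever $|\Delta|<\Delta_0$, all solutions satisfy $y\to y^*$ and $x_i-\Pi_i\bar w_i\to0$. The matrices $\Pi_i$ do not depend on the initial states.

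If (a) holds, the strategy of player $i$ can be designed from $(A_i,B_i,C_i,S_i)$ alone, and it needs no common clock.

*Proof.* Assume (a). We use the robust linear regulator theorem (Huang, 2004, Chapter 1). Under (a), it provides a linear regulator (4), designed from $(A_i,B_i,C_i,S_i)$, for which the nominal single-agent loop is Hurwitz. For all small perturbations and every constant $r_i$, this loop has a solution that is linear in $\bar w_i$ and satisfies $y_i\equiv r_i$.

A common quadratic Lyapunov function makes the constants in Assumption 2.3 uniform for small $|\Delta|$. Condition (18) implies Assumption 2.1. Use gradient play and the strategy of Theorem 2 in the asynchronous mode, with $X_i,U_i,G_i$ computed from the nominal matrices.

Put $\rho_i=X_i(\partial)s_i$ and $\bar y_i=(C_i+\Delta C_i)\bar x_i$. Then (6) holds with the perturbed matrices and the additional term $\Delta A_i\rho_i+\Delta B_iv_i$. Also, $y_i=\bar y_i+s_i+\Delta C_i\rho_i$. These terms contribute at most $c_{\ell^*}|\Delta||\hat\varepsilon|$ to $d$ and $\beta$ in (9). They add at most $c_{\ell^*}|\Delta|Z$ to the right side of (15), which can be absorbed for small $|\Delta|$. The proof of Theorem 2 uses (15) only at $\ell=\ell^*$, so it applies and gives (b).

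Conversely, assume (b). Take $F(y)=y-y^*$, fix a nominal player, and drop its index. By (b), any two solutions with the same $w$ and $y^*$ approach each other. An uncontrollable mode that does not decay would contradict this. So would an unobservable mode that does not decay, since initial states differing along it produce the same measurements and inputs. This proves stabilizability and detectability.

Suppose that a nonzero row vector $[\,\mathsf p\ \ \mathsf q\,]$ annihilates the matrix in (18). Then

$$\tfrac d{dt}\mathsf px=\lambda\,\mathsf px-\mathsf qy+\mathsf pPw .$$

Define $\varrho=\mathsf p\Pi(\dot{\bar w}-\lambda\bar w)+\mathsf qy^*-\mathsf pPw$. By (b), $\int_t^{t+\tau}\varrho\to0$ as $t\to\infty$, for every $\tau>0$. This integral is an exponential polynomial in $t$ with no decaying modes, so it vanishes identically. Hence $\varrho\equiv0$.

If $\lambda=0$, take $w=0$. Then $\mathsf qy^*=0$ for every $y^*$, so $\mathsf q=0$, and $\mathsf p$ contradicts stabilizability. Thus (18) holds at $0$, and in particular $C$ has full row rank.

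If $\lambda\ne0$, it follows that $\mathsf p\neq0$. Take $w=\operatorname{Re}(e^{\lambda t}w_0)$, where $w_0$ is an eigenvector of $S$ for $\lambda$, chosen real if $\lambda$ is real. The coefficient of $e^{\lambda t}$ in $\varrho$ gives $\mathsf pPw_0=0$. The same argument gives $\mathsf p(P+\Delta P)w_0=0$ for all small real $\Delta P$, which is impossible. ∎

**Remark 3.3** (*Price of generality*). The input pulses and the sensitivity to measurement noise grow with $\ell$. In the asynchronous mode, the outputs have spikes of height up to $4\ell|\hat\varepsilon_i|$, which vanish as the players converge. The switching law may produce large transients, and no convergence rate is claimed for it. The margin $\Delta_0$ depends on the game, although the strategies do not.

## 4. Example

We illustrate the design analytically on a connectivity game with scalar players

$$\dot z_i=\psi(z_i)+y_i+w_i,\qquad \dot y_i=z_i+u_i,\qquad \psi(z)=2z+\sin z,$$

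where $w_i$ is an unknown constant. The players are nonlinear, unstable and output-affine. Their zero dynamics are unstable because $1\le\psi'\le3$. On an arbitrary digraph, consider the costs

$$J_i=(y_i-o_i)^2+\sum_{j\in\mathcal N_i}\sqrt{1+(y_i-y_j)^2},$$

where $o_i$ is a target position.

First consider the game. The Jacobian of $F$ is $2I$ plus a graph Laplacian with weights in $(0,1]$. Hence $F$ is globally Lipschitz, and gradient play is a contraction with rate $2$ in the maximum norm. Assumption 2.2 holds with $M=\sqrt N$.

Next consider one player, with $\varepsilon=y-r$ and $\omega=r+w$. Its equations are $\dot\varepsilon=z+u$, $\dot z=\psi(z)+\varepsilon+\omega$ and $\dot\omega=0$. Take the regulator

$$
\begin{aligned}
\dot\eta_1&=\eta_2+\kappa+3\vartheta(\varepsilon-\eta_1),\\
\dot\eta_2&=\psi(\eta_2)+\varepsilon+\eta_3+3\vartheta^2(\varepsilon-\eta_1),\\
\dot\eta_3&=\vartheta^3(\varepsilon-\eta_1),\\
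\kappa&=-\eta_2-5\varepsilon-20\big(\eta_2-\psi^{-1}(-\eta_3)\big).
\end{aligned}
$$

The first three lines form a high-gain observer for a globally Lipschitz triangular system. For large $\vartheta$, the error $\eta-\operatorname{col}(\varepsilon,z,\omega)$ decays globally and exponentially (Gauthier et al., 1992).

Put $\tilde z=z-\psi^{-1}(-\omega)$ and $q=\varepsilon+4\tilde z$. When the observer error is zero, $V=4\tilde z^2+q^2/2$ satisfies

$$\dot V\le-8\tilde z^2+4|\tilde zq|-q^2,$$

and the right side is negative definite. The observer error enters through a globally Lipschitz term, so Assumption 2.3 holds with constant $M$.

Lemma 1 gives $X_i=1$, $U_i=\lambda$ and $G_i=0$. Each player therefore keeps this regulator and adds only

$$\dot\varepsilon_i=\ell^2m_i,\qquad u_i=\kappa(\eta_i,\varepsilon_i)+\dot s_i,$$

with $\ell$ selected by (16). By Theorem 2, the states converge and the outputs reach the NE, for every number of players, every digraph and every initial state.

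## 5. Conclusion

For right-invertible players in output feedback form, NE seeking from the partial gradient alone reduces to exponential learning with integrators and exponential regulation of each player. The reduction holds on every graph, needs no messages and allows unstable zero dynamics. For linear players with small uncertainties, all Lipschitz strongly monotone games can be solved under exactly the classical single-agent conditions. We have not removed the common clock for players that are not output-affine. Input constraints and nonlinearities that depend on derivatives of the output also remain to be treated.

## Appendix

*Proof of Lemma 3.* We use the construction of Yoshizawa (1966). Let $\varphi(\cdot\,;t,\chi)$ be the unperturbed solution through $(t,\chi)$, and define

$$V(t,\chi)=\sup_{\tau\ge0}e^{\alpha_1\tau}|\varphi(t+\tau;t,\chi)| .$$

Then $|\chi|\le V(t,\chi)\le M(|\chi|)|\chi|$, and

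$$V(t+\tau,\varphi(t+\tau;t,\chi))\le e^{-\alpha_1\tau}V(t,\chi).$$

Choose $T_0$ with $M(2R)e^{-(\alpha_0-\alpha_1)T_0}\le1$. For $|\chi|\le2R$, the supremum can be restricted to $[0,T_0]$. By Gronwall's inequality, $V$ is Lipschitz in $\chi$ on this ball, with a constant $c$ independent of $t$. It is also locally Lipschitz in $t$.

Along a perturbed solution, $V$ is therefore absolutely continuous and satisfies $\dot V\le-\alpha_1V+c|p|$ almost everywhere. Integration proves the estimate. Under the global hypotheses, $T_0$ and $c$ do not depend on $R$. ∎
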